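# A sharp threshold for compositional generalization in linear hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that has seen a few combinations of modules may or may not be able to solve the others. Schug et al. (2024) proved that a linear hypernetwork can, provided that it has exactly the size of its teacher, has no more modules than input dimensions, and is trained on continuously distributed tasks with connected support. We determine how many modules the student may have. Let $\rho$ be the least total dimension of a collection of proper subspaces covering the training tasks. For a generic teacher and random tasks with any sparsity patterns, every student of the teacher's width that has fewer than $\rho$ modules and fits the training tasks solves all tasks. For ReLU networks that are not too small, a student with $\rho$ modules can fail. The guarantee needs no relation between the number of modules and the input dimension, and it holds for tanh networks of any depth. We also prove a version for discrete tasks, derive optimal numbers of training tasks, and show that the tolerable excess width grows exponentially with the number of modules seen together.

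## 1 Introduction

A small stock of skills can be combined into a very large number of tasks. A modular learner could exploit this by extracting the skills from a few tasks and recombining them. It could also store several incompatible copies of each skill, fit its training data perfectly, and fail on the first new combination. Whether this can happen depends on the diversity of the tasks and on the spare capacity of the learner.

Schug et al. (2024) made the question precise for a teacher hypernetwork with $M$ modules, $h$ hidden neurons and $n$ inputs, and a student with $\hat M$ modules and $\hat h$ neurons. Their main theorem guarantees compositional generalization when $\hat M=M\le n$ and $\hat h=h$. The student must fit $d+1$ random tasks from every $d$-dimensional member of a connected system of task families that covers all modules. This leaves out students that overestimate the number of modules, large module libraries, binary task codes and deep networks.

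We treat these cases with a single invariant $\rho(Z)$ of the training set $Z$.

- **A sharp threshold.** The condition $\hat M<\rho(Z)$ guarantees compositional generalization, and for large enough ReLU networks it is also necessary. The earlier theorem follows as a special case.
- **Fewer hypotheses.** We remove the assumption $M\le n$ and cover deep tanh networks. For $\hat M<2M$ and enough inputs we also cover arbitrary finite task sets.
- **Optimal task counts.** A student with $\hat M$ modules needs $\hat M+1$ tasks. If $\hat M=M$, these can be binary with at most two modules each, where the earlier theorem needs at least $3(M-1)$ random two-module tasks.
- **Wider students.** If $\hat M=M$ and all $K$-sparse tasks are fitted, then $2^K-3$ extra neurons are harmless. This is optimal for ReLU and odd $K$.

## 2 Methods

**Compositionality.** A task is a code $z\in\mathbb R^M$ that selects the weights $\Theta z=\sum_m z^{(m)}\Theta^{(m)}$ from modules $\Theta^{(1)},\dots,\Theta^{(M)}$. We regard this linear hypernetwork (Ha et al., 2017) as a linear map $\Theta$ from codes to weights. A *mask* is a nonempty set $B\subseteq[M]=\{1,\dots,M\}$, and $\mathbb R^B$ is the space of codes supported on $B$. We write $z_B$ for the projection of $z$ to $\mathbb R^B$ and $e_m$ for the standard basis vectors.

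**Training tasks.** The training set is a finite list $Z=(z_1,\dots,z_T)$ of nonzero codes. We speak of *random tasks* with masks $B_1,\dots,B_T$ if the $z_t\in\mathbb R^{B_t}$ are independent and each $z_t/\|z_t\|$ has a density on the unit sphere of $\mathbb R^{B_t}$. This is the smoothness condition of Schug et al. Masks may repeat, but need not.

**Multi-task learning.** The student does not observe $z$ and chooses its own code $\hat z\in\mathbb R^{\hat M}$ for each task. It *fits* $z$ if some $\hat z$ gives zero expected squared error. Inputs have full support in $\mathbb R^n$, so this means that student and teacher compute the same function. The student *generalizes compositionally* if it fits every $z\in\mathbb R^M$.

## 3 Theory

### 3.1 Multi-task teacher-student setup

Let $n,M\ge2$ and $\hat M\ge M$. For $W\in\mathbb R^{h\times n}$ with rows $w_i$, put
$$f(x;a,W)=\sum_{i=1}^h a_i\,\psi(w_i^\top x).$$
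The teacher computes $f(x;a,\Theta z)$, where all $a_i\ne0$. The student computes $f(x;\hat a,\hat\Theta\hat z)$, with $\hat a$ and $\hat\Theta$ shared between tasks. The matrix $\Theta_i\in\mathbb R^{n\times M}$ maps $z$ to row $i$ of $\Theta z$. The activation $\psi$ is either ReLU or *smooth*, by which we mean $C^\infty$ with $\psi^{(k)}(0)\neq0$ for infinitely many even and infinitely many odd $k$.

A matrix is *separated* if its rows are nonzero and pairwise non-colinear. A teacher is *regular* if all its modules are separated and $\sum_i a_i\Theta_i$ has rank $M$. These are the teachers admitted by Schug et al., and they exist only for $M\le n$. "Almost every teacher" refers to Lebesgue measure on $\Theta$, with $a$ fixed.

In the *deep setting*, teacher and student instead share a fully connected tanh architecture of any depth with scalar output. Their hypernetworks generate all weights and biases.

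### 3.2 Identification & compositional generalization

Consider six modules arranged in a ring, with training tasks that mix neighbours. A student with eight modules can store modules $\{1,2,3,4\}$ with one ordering of the neurons and modules $\{4,5,6,1\}$ with another. It fits all training tasks but cannot mix modules 2 and 5. In general, a student can cover the tasks by subspaces and learn each subspace separately, at a price of one module per dimension.

**Definition 3.1 (Cover dimension).**
$$\rho(Z)=\min\Big\{\sum_{j=1}^p\dim V_j\ :\ p\ge1,\ \ V_1,\dots,V_p\subsetneq\mathbb R^M\text{ linear subspaces},\ \ Z\subseteq\bigcup_jV_j\Big\}.$$

In particular, $\rho(Z)>M$ says that $Z$ spans $\mathbb R^M$ and cannot be split into two nonempty parts with complementary spans. The second property is connectivity of the matroid of $Z$.

A student might hope to pay less than $\rho(Z)$ by reordering its neurons from task to task and exploiting linear relations among the reordered weights. Our main result rules this out.

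**Theorem 1 (Compositional generalization).** *Let $\hat h=h$, and assume one of the following.*

- *(a) The tasks are random.*
- *(b) The tasks are random, and we are in the deep setting.*
- *(c) The tasks are arbitrary but fixed, $\hat M<2M$, and $n\ge2(\hat M-M+1)$.*
- *(d) The tasks are random, $\hat M=M$, and the teacher is regular.*

*The following holds for almost every teacher in (a)–(c), for every teacher in (d), and almost surely if the tasks are random. Every student with $\hat M<\rho(Z)$ that fits $Z$ generalizes compositionally. Moreover, $\hat\Theta F=g\Theta$ for some $F\in\mathbb R^{\hat M\times M}$ and some map $g$ that permutes and rescales hidden neurons.*

For $\hat M=M$, case (c) asks only for $n\ge2$. The bound on $\hat M$ by $\rho(Z)$ cannot be improved.

**Theorem 2 (Converse).** *Let $\psi$ be ReLU. Let $V_1,\dots,V_p$ be proper subspaces of total dimension $D\le\hat M$, and suppose $n(\lfloor h/p\rfloor-1)>D$. For almost every teacher, some student with $\hat M$ modules and $h$ neurons fits all of $\bigcup_jV_j$ and fails on almost every task in $\mathbb R^M$.*

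An optimal cover can be chosen with $p\le\rho(Z)$. Hence, for ReLU with $n>\rho(Z)$ and $h\ge2\rho(Z)$, in settings (a) and (c),
$$\text{every student that fits }Z\text{ generalizes compositionally}\iff\hat M<\rho(Z).$$

### 3.3 Consequences for the training distribution

**Proposition 3 (Values of $\rho$).** *Statements about random tasks hold almost surely.*

- *(a) Always $\rho(Z)\le T$. Equality holds if $T\ge M$ and any $M$ tasks are linearly independent.*
- *(b) Take masks $B\subsetneq[M]$ that together cover $[M]$, with at least $|B|$ random tasks each. Let $G$ be the graph joining modules that share a mask. If $G$ is not complete, then $\rho(Z)=M+\kappa(G)$, where $\kappa$ is vertex connectivity, and two subspaces attain this value. If $G$ is complete, then $\rho(Z)\ge2M$. If the masks are all sets of size $K<M$, then $\rho(Z)=KM$.*
- *(c) For $1\le s\le M-3$, the least number of random tasks with masks of size at most two that achieve $\rho(Z)>M+s$ is $\lceil(s+2)M/2\rceil$.*

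**Connectivity measures the tolerated overparameterization.** By (b), if some pair of modules is held out, the student may have $\kappa(G)-1$ extra modules. In the ring, seven modules are safe and eight are not.

**The earlier theorem is a special case.** Take a connected system of masks that covers all modules, with $|B|+1$ random tasks per mask. Then $\rho(Z)>M$, by (a) if some mask is $[M]$ and by (b) otherwise. Theorem 1(d) therefore gives the finite-sample statement of Schug et al. Their population statement follows too, because a student with zero expected loss fits almost every sample.

**$\hat M+1$ tasks are optimal.** By (a), $\hat M+1$ dense random tasks suffice. Under the size condition of Theorem 2, no $\hat M$ tasks do. For $\hat M=M$ one can use the binary tasks
$$e_1,\ e_1+e_2,\ \dots,\ e_{M-1}+e_M,\ e_M,$$
since any $M$ of them are independent. By (c), random two-module tasks are much less efficient for larger students: each extra module costs about $M/2$ further tasks.

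### 3.4 Wider students

Schug et al. assume $\hat h=h$ and give a failing student with $\hat h=h+2$. The tolerable width turns out to depend on how many modules are seen together.

**Theorem 4 (Width).** *Let $\hat M=M$.*

- *(a) Let $n>M$, and fix $Z$ with $\rho(Z)>M$. For almost every teacher, every student with $\hat h=h+1$ that fits $Z$ generalizes compositionally.*
- *(b) Let the teacher be regular, $2\le K<M$ and $\hat h\le h+2^K-3$. If every $K$-sparse code is a limit of tasks that the student fits, then the student generalizes compositionally.*
- *(c) Let the teacher be regular. If some $r\ge2$ modules are never all active in one training task, then some student with $\hat h=h+2^r-2$ fits all training tasks without generalizing. For ReLU and odd $K$ with $3\le K<M$, some student with $\hat h=h+2^K-2$ fits all $K$-sparse tasks without generalizing.*

Thus (a) is optimal as soon as one pair of modules is held out, and (b) is optimal for ReLU and odd $K$. In the other cases of (b), the least excess width that permits failure lies between $2^K-2$ and $2^{K+1}-2$.

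## 4 Related work & Discussion

The model, connected support and the obstruction of inconsistent neuron orderings are due to Schug et al. (2024), who adapt compositional support from Wiedemer et al. (2023). To our knowledge, theirs has remained the strongest guarantee for this model. Redhardt et al. (2025) show that connected support is needed for any kind of student, and that multilayer perceptrons can approximate such teachers efficiently. Li (2025) and Kong et al. (2026) give conditions for compositional generalization in different models.

For single tasks we rely on known identification results. These are due to Şimşek et al. (2021) for smooth activations, to Petzka et al. (2020), Schug et al. (2024) and Ramakrishnan (2026) for ReLU, and to Fefferman (1994) for deep tanh networks.

The closest algebraic result concerns unlabeled principal component analysis. Yao et al. (2024) prove that permuting the entries within the columns of a generic rank-deficient matrix raises its rank unless all permutations agree. This corresponds to dense tasks and $\hat M=M$. Tsakiris (2022) studies a variant for ladder matrices, and Tang et al. (2021) compute the rank when one block of columns is permuted. Our Lemma 8 allows any sparsity patterns, any linear maps and any rank budget. It uses a perturbation argument that goes back to Flanders (1962), and its first step is the familiar behaviour of generic points on flats (Lovász, 1977). The counting step in Theorem 4(b) is the null design bound of Frankl and Pach (1983). The first construction in Theorem 4(c) extends the $h+2$ example of Schug et al.

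Like the earlier theorem, our results concern exact fits with unlimited data per task, and they say nothing about which solution gradient descent finds. The converse is specific to ReLU: for a smooth activation with distinct $a_i$, the readout already fixes the order of the neurons. We leave open the threshold for students that have both extra neurons and extra modules. We also leave open arbitrary task sets with $\hat M\ge2M$, where Appendix A.3 shows that $\rho$ is not always the answer.

## Appendix A: Theoretical results

### A.1 Single task parameter identification

For ReLU we rescale the neurons so that $a_i\in\{\pm1\}$ and $\hat a_j\in\{0,\pm1\}$. This preserves regularity and null sets.

Put $\phi(u)=|u|/2$ for ReLU and $\phi=\psi-\psi(0)$ for smooth $\psi$. A network is the sum of its *nonlinear part* $\sum_ia_i\phi(w_i^\top x)$ and a *remainder*, which is $\frac12a^\top Wx$ or $\psi(0)\sum_ia_i$ respectively. Two networks agree exactly when both parts agree, as one sees by parity or by setting $x=0$.

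Two nonzero vectors or matrices are *equivalent* if they are proportional (ReLU) or equal (smooth). A matrix $W$ is *generic* if it is separated and no nonempty subsum of $\sum_ia_iw_i$ vanishes. Since $n\ge2$, almost every $W$ is generic. The following facts are known, and we include the short proof.

**Lemma 5.**

- *(i) For pairwise inequivalent nonzero $w_j$, the functions $\phi(w_j^\top x)$ are linearly independent.*
- *(ii) If $f(\cdot;\hat a,\hat W)=f(\cdot;a,W)$, then $\hat a^\top\hat W=a^\top W$.*
- *(iii) If in addition $\hat h=h$ and $W$ is separated, then $\hat W=gW$ for a signed permutation matrix $g$ whose underlying permutation carries $a$ to $\hat a$. There are no negative signs if $\psi$ is smooth or $W$ is generic.*

*Proof.* (i) For ReLU, take a point of $w_j^\perp$ that lies on none of the other hyperplanes. Only the $j$th function is nondifferentiable there.

For smooth $\psi$, choose $v$ such that the numbers $\beta_j=w_j^\top v$ are distinct and nonzero. Differentiating a nontrivial relation along $v$ at the origin gives $\sum_jc_j\beta_j^k=0$ for infinitely many even and odd $k$. Let $\beta$ be the largest $|\beta_j|$ with $c_j\ne0$, and let $c_\pm$ be the coefficients at $\pm\beta$. Dividing by $\beta^k$ and letting $k\to\infty$ gives $c_++c_-=c_+-c_-=0$, a contradiction.

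(ii) For ReLU, compare remainders. For smooth $\psi$, part (i) shows that each nonzero row carries the same total readout weight in both networks.

(iii) By (i), each of the $h$ teacher rows is equivalent to a student row, hence to exactly one. Comparing coefficients gives $\hat a_j=a_i$ and $\hat w_j=\pm w_i$, with a plus sign for smooth $\psi$. By (ii), the sum of $a_iw_i$ over the rows with a minus sign is zero. ∎

For the deep setting, let $\omega\in\mathbb R^N$ collect all weights and biases. We use the theorem of Fefferman (1994), also stated by Vlačić and Bölcskei (2019, Section I): *there is a null set $E\subset\mathbb R^N$ such that two parameters outside $E$ that compute the same function differ by permutations and sign changes of hidden neurons.* These operations form a finite group $\Gamma$ of linear maps that preserve the function. We need a version with no assumption on the student.

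**Lemma 6.** *For almost every $\omega$, every $\hat\omega\in\mathbb R^N$ that computes the same function lies in $\Gamma\omega$.*

*Proof.* Let $r$ be the maximum over $\omega$ of $\dim\operatorname{span}_x\nabla_\omega f(x;\omega)$. Choose inputs $x_1,\dots,x_r$ whose gradients are independent at some $\omega_0$, and put $\Phi(\omega)=(f(x_k;\omega))_{k\le r}$. Near $\omega_0$, complete $\Phi$ to coordinates on a box. By maximality of $r$, the function computed there depends only on the first $r$ coordinates. If $r<N$, Fubini's theorem gives infinitely many parameters outside $E$ with the same function, which is impossible. So $r=N$.

The Jacobian determinant of $\Phi$ is analytic and not identically zero, so $\Phi$ is a local diffeomorphism off a null set. Hence $\Phi^{-1}(\Phi(E))$ is null. If $\omega$ lies outside this set, then both $\omega$ and $\hat\omega$ lie outside $E$, and Fefferman's theorem applies. ∎

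### A.2 Multi-task parameter identification

By the previous section, a student that fits $Z$ must generate the weights $g_t\Theta z_t$ for some symmetries $g_t$. We now bound the dimension of their span. The idea is that a linear relation at a generic point can be differentiated.

**Lemma 7.** *If $\operatorname{rank}(A+\varepsilon A')\le\operatorname{rank}A$ for all $\varepsilon$, then $A'(\ker A)\subseteq\operatorname{im}A$.*

*Proof.* Let $Au_1,\dots,Au_r$ be a basis of $\operatorname{im}A$. Suppose $Ac=0$ and $A'c\notin\operatorname{im}A$. For small $\varepsilon\ne0$, the vectors $(A+\varepsilon A')u_i$ and $(A+\varepsilon A')c/\varepsilon=A'c$ are then independent, a contradiction. ∎

**Lemma 8 (Random tasks).** *Fix linear maps $g_1,\dots,g_T$ of the weight space, and let the tasks be random. For almost every $\Theta$, almost surely, the space $U=\operatorname{span}_t\{g_t\Theta z_t\}$ either contains $g_t\Theta\mathbb R^M$ for some $t$ or has dimension at least $\rho(Z)$.*

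*Proof.* For $I\subseteq[T]$, let $A_I$ be the matrix with columns $g_t\Theta z_t$, $t\in I$. Its minors are polynomials in $\Theta$ and the $z_t\in\mathbb R^{B_t}$, homogeneous in each $z_t$. So for almost every $\Theta$, almost surely, each $A_I$ has the largest rank that it attains for any teacher and any tasks with these masks. Fix such a point.

Let $I$ be the set of indices that occur with nonzero coefficient in some linear relation among the $T$ columns, and let $U_I=\operatorname{im}A_I$. All relations are supported on $I$, so
$$\dim U=(T-|I|)+\dim U_I.\tag{1}$$
Let $\pi$ be the quotient map by $U_I$. If $\pi g_t\Theta=0$ for some $t\in I$, the first alternative holds. Otherwise, choose a linear functional $\lambda$ such that all the row vectors $\ell_t=\lambda\pi g_t\Theta\in\mathbb R^{1\times M}$, $t\in I$, are nonzero. This excludes only finitely many proper subspaces of functionals.

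*Step 1: perturb a task.* Let $t\in I$ and $m\in B_t$, and choose $c\in\ker A_I$ with $c_t\ne0$. Lemma 7, applied to $z_t\mapsto z_t+\varepsilon e_m$, gives $c_tg_t\Theta e_m\in U_I$. Hence
$$\ell_te_m=0\qquad\text{for all }t\in I,\ m\in B_t.\tag{2}$$

*Step 2: perturb the teacher.* Apply Lemma 7 to $\Theta\mapsto\Theta+\varepsilon\Theta e_ke_m^\top$. It gives $\sum_tc_tz_t^{(m)}g_t\Theta e_k\in U_I$ for all $c\in\ker A_I$ and all $k,m$. Applying $\lambda\pi$ yields the $M\times M$ matrix identity $\sum_tc_tz_t\ell_t=0$. So the matrices $z_t\ell_t$ satisfy every relation that the columns of $A_I$ satisfy, and
$$\dim U_I\ge\dim\operatorname{span}\{z_t\ell_t:t\in I\}.\tag{3}$$

*Step 3: extract a cover.* Let $k(t)$ be the position of the first nonzero entry of $\ell_t$, and put $V_k=\operatorname{span}\{z_t:t\in I,\ k(t)=k\}$. By (2), $k(t)\notin B_t$. So $V_k\subseteq e_k^\perp$ is a proper subspace.

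Choose a basis of each $V_k$ among the tasks that define it. The corresponding matrices $z_t\ell_t$ are independent: in a nontrivial relation, take the smallest $k(t)=k$ that occurs, and column $k$ gives a nontrivial relation among the basis of $V_k$. Hence (3) gives $\dim U_I\ge\sum_k\dim V_k$.

The spaces $V_k$ and the lines $\mathbb Rz_t$, $t\notin I$, cover $Z$. By (1), $\dim U\ge\rho(Z)$. ∎

Fixed tasks cannot be perturbed. For them we use the structure of permutation matrices instead.

**Lemma 9 (Arbitrary tasks).** *Fix $Z$ and $h\times h$ permutation matrices $P_1,\dots,P_T$. Let $M\le\hat M<\min(\rho(Z),2M)$, put $s=\hat M-M+1$, and assume $n\ge2s$. For almost every $\Theta$, if $U=\operatorname{span}_t\{P_t\Theta z_t\}$ has dimension at most $\hat M$, then it contains $P_t\Theta\mathbb R^M$ for some $t$.*

*Proof.* For $I\subseteq[T]$, let $r(I)$ be the rank of $\{z_t\}_{t\in I}$ and $d(I)$ the rank of $\{P_t\otimes z_t\}_{t\in I}$. Say that $I$ *spans* if $r(I)=M$. The set $[T]$ spans because $\rho(Z)>M$.

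*Case 1: $d([T])\le\hat M$.* Fix a row index $i$ and split $I$ into the parts $I_j=\{t\in I:(P_t)_{ij}=1\}$. Taking row $i$ is a linear map that sends $P_t\otimes z_t$ to $e_j\otimes z_t$ for $t\in I_j$. Composed with deletion of the $k$th component, it annihilates the tensors of $I_k$. Therefore
$$d(I)\ge\sum_jr(I_j),\qquad d(I)\ge d(I_k)+\sum_{j\ne k}r(I_j)\quad\text{for every }k.\tag{4}$$

Start with $I=[T]$ and treat the rows $i=1,\dots,h$ in turn. Since $d(I)<2M$, at most one part spans. If one does, replace $I$ by it and set the other parts aside.

Suppose that at some stage no part spans. The current parts and those set aside then cover $Z$ by proper subspaces. By (4), their total dimension is at most $d([T])<\rho(Z)$, which is impossible. So after $h$ rounds we have a spanning set on which $P_t$ is constant. The conclusion follows for every $\Theta$.

*Case 2: $d([T])\ge M+s$.* We show that $\dim U\ge\min(hn,M+s)$ for almost every $\Theta$. Then $\dim U\le\hat M$ forces $U$ to be the whole weight space. Since minors are polynomials, it suffices to find one such $\Theta$.

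After reordering the tasks and changing basis, $z_m=e_m$ for $m\le M$. Choose a set $J$ of $s$ further tasks whose tensors are independent modulo the $P_m\otimes e_m$, that is, independent in $\bigoplus_m(\mathbb R^{h\times h}/\mathbb RP_m)$. A nonzero $s\times s$ minor shows that they remain independent after projection to a set $S$ of at most $s$ summands. So the at most $2s$ tensors
$$P_m\otimes e_m\ \ (m\in S),\qquad P_t\otimes(z_t)_S\ \ (t\in J)$$
are independent.

We make the evaluation map $\sum_mA_m\otimes e_m\mapsto\sum_mA_m\Theta^{(m)}$ injective on their span. Column $c$ of the value depends only on column $c$ of each module. Choose the modules in $S$ one column at a time. As long as some nonzero tensor in the span vanishes on all columns chosen so far, choose the next column so that it does not. This lowers the dimension of the space of such tensors, so $2s\le n$ columns suffice.

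Next choose the modules outside $S$ so that the vectors $P_m\Theta^{(m)}$, $m\notin S$, raise the rank of the evaluated family to $\min(hn,M+s)$. Finally, multiply these modules by $\varepsilon$. This does not change the lines spanned by the $P_m\Theta^{(m)}$, and $P_t\Theta z_t\to P_t\Theta(z_t)_S$ as $\varepsilon\to0$. For small $\varepsilon\ne0$ we obtain the required $\Theta$. ∎

Two more lemmas are needed for regular teachers. The first is the argument by which Schug et al. obtain their linear map between codes.

**Lemma 10.** *Let the teacher be regular and $\hat M=M$. Suppose a student of any width fits a spanning set of tasks. After an invertible linear change of its code, a task $z$ can be fitted only by $\hat z=z$, and the two remainders agree at $\hat z=z$ for every $z$.*

*Proof.* Put $A=\sum_ia_i\Theta_i$ and $\hat A=\sum_j\hat a_j\hat\Theta_j$. By Lemma 5(ii), $\hat A\hat z=Az$ whenever $\hat z$ fits $z$. So the image of $\hat A$ contains the $M$-dimensional image of $A$. Hence $A=\hat AF$ with $F$ invertible, and replacing $\hat\Theta$ by $\hat\Theta F$ gives $\hat A=A$. This proves the first claim, and the second for ReLU. For smooth $\psi$ the remainders do not depend on the task. ∎

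**Lemma 11.** *For pairwise inequivalent nonzero matrices $A_j$, the functions $(x,z)\mapsto\phi(x^\top A_jz)$ are linearly independent.*

*Proof.* For smooth $\psi$, fix $z$ such that the $A_jz$ are distinct and nonzero, and apply Lemma 5(i).

For ReLU, suppose first that $Az$ and $A'z$ are colinear for all $z$ and that $\operatorname{rank}A\ge2$. Write $A'z=\lambda(z)Az$ off $\ker A$. If $Az$ and $Az'$ are independent, considering $z+z'$ gives $\lambda(z)=\lambda(z')$. So $\lambda$ is constant and $A'$ is a multiple of $A$.

It follows that for almost every $z$, the vectors $A_jz$ and $A_kz$ with $j\ne k$ are colinear only if $A_j$ and $A_k$ have the same one-dimensional image. By Lemma 5(i), any relation splits into single terms, which must vanish, and relations among matrices $A_j=wu_j^\top$ with a common $w$. The latter read $\sum_jc_j|u_j^\top z|=0$ with pairwise non-colinear $u_j$. They are trivial, again by Lemma 5(i). ∎

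### A.3 Failure cases

**Proof of Theorem 2.** Among the teacher's neurons choose $q=\lfloor h/p\rfloor-1$ disjoint blocks of size $p$ such that $a_i\in\{\pm1\}$ is constant on each. Let $P$ shift every block cyclically. Give the student the readout $a$ and modules that span
$$U=\sum_{j=1}^pP^j\Theta V_j.$$
This is possible because $\dim U\le D\le\hat M$. The student fits every $V_j$.

Fix $z\notin\bigcup_jV_j$ and a permutation matrix $Q$. We claim that $Q\Theta z\notin U$ for almost every $\Theta$. Take $\Theta$ at which the linear map
$$(\mu,v_1,\dots,v_p)\mapsto\mu Q\Theta z-\sum_jP^j\Theta v_j,\qquad\mu\in\mathbb R,\ v_j\in V_j,$$
has maximal rank. Suppose $Q\Theta z=\sum_jP^j\Theta v_j$, so that the image of this map is $U$. For any functional $\ell$ and any $W\in\mathbb R^{h\times n}$, apply Lemma 7 to the perturbation $\Theta v\mapsto\Theta v+\varepsilon\ell(v)W$. It gives
$$R_\ell W\in U,\qquad\text{where }R_\ell=\ell(z)Q-\sum_j\ell(v_j)P^j.$$
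As $W$ is arbitrary, $n\operatorname{rank}R_\ell\le D<nq$.

If $\ell(z)=0$, then $R_\ell$ acts on each of the $q$ blocks by the circulant matrix with entries $-\ell(v_j)$. Its rank is below $q$, so all $\ell(v_j)=0$. Hence $v_j\in\mathbb Rz\cap V_j=\{0\}$. Taking $\ell(z)=1$ now gives $R_\ell=Q$, which has rank $h\ge q$. This contradiction proves the claim.

By Lemma 5(iii), the student fails on $z$ for almost every $\Theta$. Fubini's theorem completes the proof. ∎

**The condition $\hat M<2M$ cannot simply be dropped from Theorem 1(c).** Let $M=2$ and $Z=\{(1,k):k=0,\dots,7\}$, so that $\rho(Z)=8$. Take ReLU, $h=6$, all $a_i=1$ and $n\ge12$. For almost every teacher the twelve module rows are independent, so $P\otimes z\mapsto P\Theta z$ defines an injective linear map.

Let $\tau_0,\tau_1,\tau_2$ be disjoint transposition matrices and put $D_j=\tau_j-\mathrm{Id}$. To the task with binary expansion $k=\sum_jb_j2^j$ assign the permutation $P_k=\mathrm{Id}+\sum_jb_jD_j$. Define $\Lambda(c\,\mathrm{Id}+\sum_jc_jD_j)=(c,\sum_jc_j2^j)$.

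The eight tensors $P_k\otimes(1,k)$ lie in the kernel of the nonzero functional $P\otimes z\mapsto\det(\Lambda P,z)$ on an eight-dimensional space. So a student with seven modules, spanning the image of this kernel, fits $Z$. If a permutation matrix $Q$ has $Q\otimes z$ in the kernel and $z\ne0$, then row sums give $c=1$, and $z$ is proportional to $\Lambda Q\neq0$. This student therefore fits only finitely many lines of tasks.

**Proof of Theorem 4(c).** Let $R$ be the set of $r$ modules, and put
$$\Delta(x,z)=\sum_{S\subseteq R}(-1)^{|S|}\psi\big(x^\top\Theta_1(z-z_S)\big).$$
The terms cancel in pairs if $z^{(m)}=0$ for some $m\in R$.

For the second claim, partition $[M]$ into nonempty sets $R_0,\dots,R_K$, let $y_j=x^\top\Theta_1z_{R_j}$, and put
$$\Delta(x,z)=\sum_{\epsilon\in\{\pm1\}^K}\epsilon_1\cdots\epsilon_K\,\psi\Big(y_0+\sum_{j=1}^K\epsilon_jy_j\Big).$$
The linear parts cancel, so $\psi$ may be replaced by the even function $\phi$. A $K$-sparse $z$ has some $y_j=0$. If $j\ge1$, the terms cancel under $\epsilon_j\mapsto-\epsilon_j$. If $j=0$, they cancel under $\epsilon\mapsto-\epsilon$, because $K$ is odd.

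In both cases let the student be the teacher minus $a_1\Delta$. One term removes the first teacher neuron, which leaves the stated width. The signed sum of the matrices occurring in $\Delta$ is zero, so $\sum_j\hat a_j\hat\Theta_j=\sum_ia_i\Theta_i$. By Lemma 5(ii), only $\hat z=z$ can fit $z$. All columns of $\Theta_1$ are nonzero, so the nonzero matrices in $\Delta$ are pairwise inequivalent. Lemma 11 gives $\Delta\not\equiv0$, and some task is not fitted. ∎

### A.4 Compositional generalization

**Proof of Theorem 1.** *Cases (a)–(c).* For $z\ne0$ the linear map $\Theta\mapsto\Theta z$ is onto. By Fubini's theorem we may therefore assume that every $\Theta z_t$ is generic, or in case (b) that it satisfies Lemma 6.

A student that fits $Z$ then has $\hat\Theta\hat z_t=g_t\Theta z_t$, where $g_t$ is a permutation carrying $a$ to $\hat a$, or an element of $\Gamma$. In either case, for every $W$, the student with weights $g_tW$ computes the same function as the teacher with weights $W$.

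There are finitely many tuples $(g_t)$, so Lemma 8, or Lemma 9 in case (c), holds for all of them at once. The exceptional set thus does not depend on the student. The space $U$ lies in $\operatorname{im}\hat\Theta$, so $\dim U\le\hat M<\rho(Z)$. Hence $\operatorname{im}\hat\Theta\supseteq g_t\Theta\mathbb R^M$ for some $t$. Choose $F$ with $\hat\Theta F=g_t\Theta$. Then $\hat z=Fz$ fits $z$ for every $z$.

*Case (d).* Each module is separated, so almost surely each $\Theta z_t$ is separated. The tasks span because $\rho(Z)>M$. Lemmas 10 and 5(iii) give $\hat\Theta z_t=g_t\Theta z_t$ with signed permutations $g_t$.

Almost surely, for every tuple $(g_t)$, the matrix with columns $(z_t,g_t\Theta z_t)$ has the largest rank that it attains for tasks with these masks. For the student's tuple, the columns lie in the graph of $\hat\Theta$, so they satisfy the same relations as the $z_t$. Every $z_t$ occurs in such a relation. Otherwise $\mathbb Rz_t$ and the span of the other tasks would give $\rho(Z)\le M$.

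Lemma 7, applied to $z_t\mapsto z_t+\varepsilon e_m$, now shows that $(e_m,g_t\Theta^{(m)})$ lies in the graph for every $m\in B_t$. That is,
$$\hat\Theta^{(m)}=g_t\Theta^{(m)}\qquad\text{for all }m\in B_t.$$
Since $\Theta^{(m)}$ is separated, tasks whose masks intersect have the same $g_t$. If $g_t$ took several values, the corresponding unions of masks would be disjoint, again giving $\rho(Z)\le M$. So $\hat\Theta=g\Theta$ for a single $g$, and the nonlinear parts agree for all $z$. The remainders agree by Lemma 10. ∎

**Proof of Theorem 4(a).** Almost every teacher is regular and has all $\Theta z_t$ separated. Apply Lemma 10, and delete student neurons with $\hat a_j=0$. By Lemma 5(i), on each task $h$ student rows are equivalent to the $h$ teacher rows. A further row must be zero or equivalent to a teacher row, since otherwise its term could not cancel.

Fix a student neuron $j$, and write $\hat\Theta_jz_t=\alpha_t\Theta_{i_t}z_t$, where $\alpha_t\in\{0,1\}$ if $\psi$ is smooth. Let $C$ be a minimal dependent set of tasks, with relation $\sum_{t\in C}c_tz_t=0$. Applying $\hat\Theta_j$ gives
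$$\sum_i\Theta_iu_i=0,\qquad\text{where }u_i=\sum_{t\in C:\ i_t=i}c_t\alpha_tz_t.$$
For any partition of $C$, the spans of the parts have total dimension at most $|C|\le M+1\le n$. So for almost every teacher, $(u_i)\mapsto\sum_i\Theta_iu_i$ is injective on the product of these spans, for all of the finitely many sets $C$ and partitions at once. Hence every $u_i=0$. By minimality of $C$, the label $\alpha_te_{i_t}\in\mathbb R^h$ is constant on $C$.

Minimal relations span all relations, so the spans of the label classes form a direct sum. As $\rho(Z)>M$, there is only one class. Thus $\hat\Theta_j$ is zero or equivalent to some $\Theta_i$. The student's nonlinear part is therefore $\sum_ib_i\phi(x^\top\Theta_iz)$ with constants $b_i$, and any training task gives $b=a$. ∎

**Proof of Theorem 4(b).** We first recall the null design bound. Let $c$ be a nonzero, finitely supported function on tuples. Suppose that, whenever values are prescribed in at most $k$ coordinates, $c$ sums to zero over the tuples with those values. Then $c$ has at least $2^{k+1}$ support points. Indeed, the total sum is zero, so there are two support points, which settles $k=0$. For $k\ge1$, take a coordinate in which they differ. Restricting $c$ to either of the two values gives functions with disjoint supports that satisfy the hypothesis for $k-1$.

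Now apply Lemma 10. By continuity, $\hat z=z$ fits every $K$-sparse $z$. Merge equivalent terms to write the difference of the nonlinear parts as
$$\sum_{A\in\mathcal A}c_A\,\phi(x^\top Az),$$
with all $c_A\ne0$ and with pairwise inequivalent nonzero $A$. Suppose that $\mathcal A\neq\emptyset$.

Let $d$ members of $\mathcal A$ be equivalent to some $\Theta_i$, and let $e$ be the number of other members. Each of those $e$ members comes from a student neuron. Each of the $h-d$ teacher matrices not represented in $\mathcal A$ is cancelled by a student neuron. Hence $\hat h\ge h+e-d$.

Choose $m$ such that some member of $\mathcal A$ has a nonzero $m$th column. Group all such members by the equivalence class of that column. For ReLU, rescale the matrices and their coefficients so that the column is constant within each group. Since $\Theta^{(m)}$ is separated, each of the $d$ teacher members lies in a group, and no group contains two of them.

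Restrict $z$ to $\mathbb R^B$, where $m\in B$ and $|B|=K$. The sum then vanishes. The restriction of a grouped matrix is equivalent to another restriction exactly when both matrices are in the same group and have the same columns on $B$. By Lemma 11, the coefficients in each group satisfy the null design hypothesis with $k=K-1$, the coordinates being the other columns.

So each group has at least $2^K$ members and contributes at least $2^K-2$ to $e-d$. Ungrouped members only increase $e$. This gives $\hat h\ge h+2^K-2$, a contradiction. Hence $\mathcal A$ is empty, and the student fits every task. ∎

### A.5 Computing the cover dimension

For random tasks, almost surely,
$$\rho(Z)=\min_{\mathcal X}\Big(\sum_{X\in\mathcal X}|X|+\#\{t:B_t\text{ lies in no }X\in\mathcal X\}\Big),\tag{5}$$
where $\mathcal X$ ranges over collections of proper subsets of $[M]$. We call the bracket the *cost* of $\mathcal X$.

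Covering by the spaces $\mathbb R^X$ and by lines gives "$\le$". Conversely, the rank of any set $I$ of tasks is almost surely the size of a maximum matching between these tasks and their modules. By König's theorem it equals $\min_X(|X|+\#\{t\in I:B_t\not\subseteq X\})$. Apply this to the tasks in each subspace of an optimal cover. Every minimizing $X$ has $|X|<M$, which gives "$\ge$".

**Proof of Proposition 3.** (a) Lines give $\rho\le T$. Under the independence assumption, a proper subspace of dimension $d$ contains at most $d$ tasks, so $\rho\ge T$.

(b) Adding an uncovered mask to $\mathcal X$ does not increase the cost, so we may assume that all masks are covered. Let $S$ be the set of modules that lie in at least two members of $\mathcal X$. The cost is at least $M+|S|$.

If $S\neq[M]$, choose $X\in\mathcal X$ with $X\setminus S\ne\emptyset$. All neighbours of $X\setminus S$ lie in $X$, so $S\cap X$ separates $X\setminus S$ from $[M]\setminus X$. Then $G$ is not complete and $|S|\ge\kappa(G)$. This proves the first two lower bounds. Conversely, a minimum separator is the intersection of two proper sets that cover $[M]$ and have no edge between their differences. Every mask is a clique and so lies in one of them. Their cost is $M+\kappa(G)$.

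Now let the masks be all $K$-sets. Suppose a module lies in fewer than $K$ members of $\mathcal X$. Adjoining one module from outside each of these members gives an uncovered set of size at most $K$, which is impossible. So the cost is at least $KM$. The complements of the parts of a partition of $[M]$ into $K+1$ nonempty sets attain this value.

(c) Put $k=s+2$. If module $m$ occurs in $d$ tasks, then $\mathcal X=\{[M]\setminus\{m\}\}$ costs $M-1+d$. So $\rho>M+s$ requires $d\ge k$ for every module, and hence $T\ge kM/2$.

For the converse, take one task for each edge of a $k$-connected graph on $[M]$ with $\lceil kM/2\rceil$ edges. Such a graph exists for $2\le k<M$ (Harary, 1962). Given $\mathcal X$, let $S$ be as above, $O$ the set of modules in no member, and $J$ the set of uncovered edges. The cost is at least $M-|O|+|S|+|J|$. We show that this is at least $M+k-1=M+s+1$.

- If $O=[M]$, then $|J|\ge kM/2\ge M+k-1$, because $k\ge3$ and $M\ge4$.
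- If $\emptyset\ne O\ne[M]$, then all degrees are at least $k$ and at least $k$ edges leave $O$. So $|J|\ge k(|O|+1)/2\ge|O|+k-1$.
- If $O=\emptyset$ and $S=[M]$, the cost is at least $2M$.
- If $O=\emptyset$ and $S\ne[M]$, choose $X$ as in (b). By Menger's theorem, $k$ internally disjoint paths join a module of $X\setminus S$ to a module outside $X$. Each contains an edge of $J$ or an interior vertex in $S\cap X$. So $|S|+|J|\ge k$. ∎
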